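# The Closest Deterministic Policy: How Well Can a Recommender Stay Near Its Logs?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error bounds for offline policy learning grow with the mismatch between the learned policy and the logging policy. Pseudo Dyna-Q controls this mismatch through a lemma stating that, among deterministic policies, the one closest to the logs in χ²-divergence is obtained by planning with the logged frequencies as rewards. We show that the lemma fails as stated, and ask how well any efficient method can find that policy.

Consider a known model with $N$ states and horizon $T$, and assume P ≠ NP. For every fixed $T\ge2$, the best polynomial-time approximation ratio for the concentrability coefficient is $\Theta((\log N/\log\log N)^{T-1})$. For χ²-coverage the best ratio is bounded independently of $N$ and lies between $2^{T-1}$ and $(25/8)^{T-1}$. When $T$ is part of the input, a count-based penalty gives ratio $N$ for either measure, and ratio $N^{1-\varepsilon}$ is NP-hard. The same methods determine, at every fixed horizon, the approximability of deterministic Markov policies under arbitrarily many nonnegative cost constraints.

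**CCS CONCEPTS** • Theory of computation → Sequential decision making; Approximation algorithms analysis; • Information systems → Recommender systems.

**KEYWORDS** Offline Policy Learning, Concentrability, Deterministic Policies, Hardness of Approximation

## 1 INTRODUCTION

A recommender trained on logged interactions can be trusted only where the logs provide evidence. Offline guarantees quantify this by comparing the state–item frequencies of the new policy with the logged ones. Two standard comparisons are the χ²-divergence and the largest frequency ratio, known as single-policy concentrability [17].

Among randomized policies, the logging policy itself minimizes both. Planning, however, returns a deterministic policy. Zou et al. [20] address this case in Pseudo Dyna-Q (PDQ). Their Lemma 3.2 states that a reward proportional to the logged frequencies yields a policy whose divergence is no larger than that of any indicator (deterministic) policy. The lemma motivates the regularizer of their world model.

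This raises a question that, to our knowledge, has not been studied: *can the deterministic policy that is best covered by the logs be found efficiently, by a reward or by any other means?*

The difficulty is that customers who reach one state along different routes must all be shown the same item. The right item depends on how many arrive, and that depends on every earlier decision. We show that the resulting losses multiply from one interaction to the next. Our contributions, summarized in Table 1, are as follows.

- We refute the PDQ lemma, give the correct reward when states are complete histories, and determine what frequency-based rewards achieve in general.
- We give a deterministic algorithm, polynomial for each fixed horizon, whose ratio is constant for χ²-coverage and polylogarithmic for concentrability.
- We prove lower bounds. For concentrability they match the algorithm up to a constant at every fixed horizon. For χ²-coverage they show that exponential growth in the horizon is necessary. For long horizons they show that no efficient method substantially beats a count-based penalty.

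**Table 1: Approximation ratios, with $\Lambda=\ln N/\ln\ln N$.**

| Horizon | Objective | Achievable | NP-hard |
|---|---|---|---|
| Fixed $T\ge2$ | Concentrability | $(7\Lambda)^{T-1}$ | $(c_0\Lambda/T)^{T-1}$ |
| Fixed $T\ge2$ | χ²-coverage | $(1+\varepsilon)(25/8)^{T-1}$ | $2^{T-1}-\varepsilon$ |
| Part of the input | Either | $N$ | $N^{1-\varepsilon}$ |

## 2 PRELIMINARIES

*Interactive recommendation.* The states form disjoint layers $\mathcal S_1,\dots,\mathcal S_T$, with $N$ states in total. The first state is drawn from a distribution $\rho_1$ on $\mathcal S_1$. In state $s$ the agent recommends an item $i\in\mathcal I(s)$, and the next state is drawn from $P(\cdot\mid s,i)$ on the next layer.

The logging policy $\pi_b$ visits $s$ with probability $\mu(s)$ and the pair $(s,i)$ with probability $\mu(s,i)$. We keep only pairs with $\mu(s,i)>0$, since using any other pair makes the divergence infinite. The input lists $\rho_1$, $P$, $\pi_b$ and a discount $\gamma\in(0,1]$ as rational numbers, and has length $L$. One may regard $P$ as a fitted world model. We write $\Lambda=\Lambda(N)=\ln N/\ln\ln N$, with $N$ replaced by $16$ if it is smaller.

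*Coverage task.* Apart from $\pi_b$, a *policy* is a deterministic map $s\mapsto\pi(s)\in\mathcal I(s)$. Let $\rho_\pi(s)$ be its probability of visiting $s$. Its χ²-coverage and concentrability are

$$
C_2(\pi)=\sum_{t=1}^T\gamma^{t-1}\sum_{s\in\mathcal S_t}\frac{\rho_\pi(s)^2}{\mu(s,\pi(s))},
\qquad
C_\infty(\pi)=\max_s\frac{\rho_\pi(s)}{\mu(s,\pi(s))}. \tag{1}
$$

An algorithm has *ratio* $\alpha$ for $C_p$ if its output satisfies $C_p(\hat\pi)\le\alpha\min_\pi C_p(\pi)$.

The divergence in [20] is $D_f(\pi\|\pi_b)=C_2(\pi)-\sum_t\gamma^{t-1}$. It enters their error bound through $(1-\gamma)D_f+1=(1-\gamma)C_2+\gamma^T$, so a ratio for $C_2$ is also a ratio for that quantity.

*A common form.* Given weights $c(s,i)\ge0$, define the vector

$$
v(\pi)=\big(\rho_\pi(s)\,c(s,\pi(s))\big)_s\in\mathbb R^N. \tag{2}
$$

Then $C_2=\|v\|_2^2$ for $c=(\gamma^{t-1}/\mu)^{1/2}$ on layer $t$, and $C_\infty=\|v\|_\infty$ for $c=1/\mu$. Throughout, $p\in\{2,\infty\}$. All proofs are in the Appendix.

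## 3 POLICY SEARCH FOR COVERAGE

### 3.1 Planning with a Reward

*3.1.1 The Frequency Reward.* In PDQ a state records the whole interaction history, so each state is reached along a single path. In that setting an exact reward exists, but it is not the logged frequency.

**Proposition 3.1.** *Suppose that states are complete histories.*

1. *With $T=2$ and $N=3$, the divergence $D_f$ of every optimal policy for the reward $\mu(s,i)$ can exceed the minimum by an arbitrarily large factor.*
2. *Let $b(s,i)$ be the product of the logging probabilities of all items in the history $(s,i)$. The optimal policies for the reward $-1/b(s,i)$ are exactly the minimizers of $D_f$.*

*3.1.2 The Count Penalty.* When histories are summarized by a state tracker, different paths can lead to one state. Planning still gives a finite ratio.

**Proposition 3.2.** *A policy minimizing the expected sum of $c(s,i)$ has ratio at most $N$ for the corresponding $C_p$. Conversely, for any reward that depends only on the layer and on $\mu(s,i)$, there are instances with $T=2$ on which some optimal policy has ratio $\Omega(N)$ for both objectives.*

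For $C_2$, the penalty has the familiar inverse-square-root-count form of pessimistic value iteration [17].

### 3.2 Relaxation and Rounding

To improve on $N$, we keep track of how concentrated the future traffic of each partial history can be.

*3.2.1 Certificates.* A *path from layer $t$* is a sequence $h=(s_t,i_t,\dots,s_j,i_j)$ with $t\le j\le T$. It *ends at* $s_j$, and we write $c(h)=c(s_j,i_j)$ and $P(\cdot\mid h)=P(\cdot\mid s_j,i_j)$. The notation $g\succ h$ means that $g$ properly extends $h$.

A *certificate at layer $t$* is a pair $(x,z)$ of nonnegative vectors, indexed by the paths from layer $t$, satisfying two conditions. First, for each $h$ ending before layer $T$ and each $s$ in the next layer,

$$
\sum_{i}x_{(h,s,i)}=x_hP(s\mid h). \tag{3}
$$

Second, for each $h$,

$$
z_h\ge\big\|\big(x_hc(h),\,Z^h\big)\big\|_p,
\qquad\text{where}\quad
Z^h_s=\sum_{g\succ h,\ g\text{ ends at }s}z_g. \tag{4}
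$$

The *load* $\ell$ of the certificate, defined on $\mathcal S_t$, and its *profile* $Z$, defined on layers $t,\dots,T$, are

$$
\ell(s)=\sum_i x_{(s,i)},\qquad Z_s=\sum_{g\text{ ends at }s}z_g.
$$

Here $x_h$ is the traffic along $h$, and $z_h$ is a budget for that traffic and its future. Budgets add when paths meet at a state, and combine in $\ell_p$ across states. Certificates form a convex cone, on which load and profile are linear. Our relaxation is

$$
\text{minimize }\|Z\|_p\text{ over certificates at layer 1 with load }\rho_1. \tag{5}
$$

It is a linear program for $p=\infty$ and a second-order cone program for $p=2$.

**Lemma 3.3.** *For every policy $\pi$, program (5) has a feasible point with $\|Z\|_\infty\le\|v(\pi)\|_\infty$ if $p=\infty$, and with $\|Z\|_2^2\le2^{T-1}\|v(\pi)\|_2^2$ if $p=2$.*

*3.2.2 Rounding One Layer.* Fix a certificate at layer $t$ and a state $s\in\mathcal S_t$ with $\ell(s)>0$. For each item with $x_{(s,i)}>0$, put

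$$
a_{s,i}=\frac{x_{(s,i)}}{\ell(s)},\qquad u_{s,i}=\frac{z_{(s,i)}}{a_{s,i}}.
$$

The *tail* of $(s,i)$ is obtained by keeping the paths that properly extend $(s,i)$, deleting that prefix, and dividing $x$ and $z$ by $a_{s,i}$. It describes sending the whole load of $s$ through $i$, which needs budget $u_{s,i}$.

Sampling from $a_{s,\cdot}$ could pick a rare item with an enormous budget. We tilt the distribution away from such items:

$$
q_{s,i}\ \propto\ a_{s,i}\cdot\frac14\Big(5-\frac{u_{s,i}}{Z_s}\Big)_+ , \tag{6}
$$

where $0/0$ is read as $0$. Given one item $i_s$ for each loaded state, let $y_s=\ell(s)c(s,i_s)$, and let $Z'$ be the profile of the sum of the chosen tails.

**Lemma 3.4.** *The sum of the chosen tails is a certificate at layer $t+1$ with load $\sum_s\ell(s)P(\cdot\mid s,i_s)$. The items can be chosen deterministically, in time polynomial in the size of the certificate, so that*

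$$
\|(y,Z')\|_2^2\le\tfrac{25}{16}\|Z\|_2^2\quad(p=2),
\qquad
\|(y,Z')\|_\infty\le7\Lambda\|Z\|_\infty\quad(p=\infty).
$$

*For $p=2$, the bound also holds in expectation under independent draws from (6).*

> **Algorithm 1: Finding a well-covered policy.**
>
> **Input:** the model, the weights $c$, and $p$. **Output:** a policy $\hat\pi$.
>
> 1. Solve (5).
> 2. For $t=1,\dots,T-1$: choose $\hat\pi$ on $\mathcal S_t$ by Lemma 3.4, arbitrarily on states without load. Replace the certificate by the sum of the chosen tails.
> 3. On $\mathcal S_T$, choose an item minimizing $c(s,i)$.

**Theorem 3.5.** *For each fixed $\varepsilon>0$, Algorithm 1 runs in deterministic time $L^{O(T)}$. It has ratio $(1+\varepsilon)(25/8)^{T-1}$ for $C_2$ and ratio $(7\Lambda)^{T-1}$ for $C_\infty$. The latter ratio holds for $\|v(\pi)\|_\infty$ with any nonnegative rational weights.*

## 4 HARDNESS

### 4.1 Fixed Horizon

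Each interaction costs Algorithm 1 a further factor. The next theorem shows that every efficient algorithm incurs this compounding.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for all fixed $T\ge2$, $\gamma\in(0,1]$ and $\varepsilon>0$, it is NP-hard to achieve ratio $(c_0\Lambda/T)^{T-1}$ for $C_\infty$, or ratio $2^{T-1}-\varepsilon$ for $C_2$.*

The proof builds one interaction in which spreading traffic evenly encodes Label Cover. Each outcome of that interaction starts a fresh copy of it. A policy treats all arrivals at a copy alike, so the imbalances multiply.

Theorems 3.5 and 4.1 together show that the optimal ratio for concentrability is $\Theta(\Lambda^{T-1})$, with constants depending only on $T$, unless P = NP.

### 4.2 Long Horizon

**Theorem 4.2.** *If $T$ is part of the input, then for every $\varepsilon>0$ it is NP-hard to achieve ratio $N^{1-\varepsilon}$ for $C_\infty$, or for $C_2$ with $\gamma=1$.*

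In the hard instances, logged customers leave at a small steady rate, and a policy can reproduce this cheaply by using a large independent set in a graph. Otherwise it must retain far more customers than the logs did, or send a crowd through a rarely logged item. Thus the simple penalty of Proposition 3.2 has the optimal exponent among all efficient methods.

## 5 INSTANTIATIONS WITH RETURNS AND CONSTRAINTS

### 5.1 Coverage Among Near-Optimal Policies

A recommender must also earn reward. Given a reward function, call the difference between the optimal return and the return of $\pi$ its *regret*.

**Corollary 5.1.** *Given a bound $B$ on regret, a randomized algorithm running in expected time $L^{O(T)}$ returns a policy with expected regret at most $(5/4)^TB$ and*

$$
\mathbb E\,C_2(\hat\pi)\le(25/8)^T\min\{C_2(\pi):\pi\text{ has regret at most }B\}.
$$

### 5.2 Many Cost Constraints

Exposure limits for items or sellers give $m$ nonnegative costs $d_k(s,i)$. After scaling all budgets to one, the task is to minimize $\max_k\sum_s\rho_\pi(s)d_k(s,\pi(s))$.

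**Corollary 5.2.** *For every fixed $T\ge1$, with $m$ part of the input, the best polynomial-time ratio for this problem is $\Theta(\Lambda(N+m)^T)$, unless P = NP.*

## 6 RELATED WORK

*Coverage in offline learning* is usually an assumption on a comparator policy [17] or a target of regularization. The closest precedent for our question is Lemma 3.2 of PDQ [20]. We know of no earlier approximation guarantees or hardness results for minimizing (1) over deterministic policies.

*Deterministic policies for constrained MDPs* are NP-hard to optimize [9]. McMahan [14] gives polynomial-time bicriteria approximations for a constant number of constraints, using policies that carry budgets in memory. Our policies have no memory beyond the state, and the number of constraints is unrestricted.

*Randomized rounding* handles a single layer of interacting choices. It gives $O(\log N/\log\log N)$ for the maximum load [15, 16] and $2$ for the sum of squared loads [2], and our one-layer estimates use these arguments. The tilt (6) is a smooth form of the filtering of Lin and Vitter [12]. Path-indexed relaxations appear in work on arborescences [3, 18]. For shortest paths with vector costs, Makarychev, Ovsiankin and Tani [13] round lifted relaxations, and Carlson, Makarychev and Mosenzon [4] amplify hardness by recursive composition. A solution to those problems is a single path, whereas our traffic splits and merges again. The nested budgets (4), which remain valid after merging, are the new ingredient of our algorithm.

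*Confluent flows* [5] also force merged traffic to continue together, but have no stochastic transitions. Shepherd and Vetta [19] prove polynomial hardness for capacitated versions using disjoint-path gadgets. Our instances are acyclic, and their capacities must arise from a logging policy. Our one-layer gadget adapts Feige's partition systems [8], in the spirit of the congestion lower bound of Chuzhoy et al. [6].

## 7 CONCLUSION

Finding the deterministic policy closest to the logs in χ²-divergence is a planning problem when states are complete histories. Once paths can merge, each additional interaction multiplies the unavoidable approximation loss. We determined that loss up to a constant for concentrability at each fixed horizon, and up to $N^{\varepsilon}$ for both measures at long horizons.

For χ²-coverage at fixed horizon, the growth is exponential, but we have only located its base between $2$ and $25/8$. We also leave open whether the running time $L^{O(T)}$ is necessary. Our results take the model as given and do not address its estimation.

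## APPENDIX

### A Proofs for Section 3

**Proof of Proposition 3.1.** (1) The initial state has two items, logged with probabilities $3/4$ and $1/4$. The first leads to a state with $M$ uniformly logged items. The second leads to a state with one item.

Under the reward $\mu$, the first item earns at least $3/4$ and the second at most $1/2$, so every optimal policy takes the first. Its divergence is $1/3+\gamma(4M/3-1)$, while the second item gives $3(1+\gamma)$. Let $M\to\infty$.

(2) Let $Q(s)$ be the product of the initial and transition probabilities along the history $s$. Then $\mu(s,i)=Q(s)b(s,i)$ and $\rho_\pi(s)\in\{0,Q(s)\}$. Hence

$$
\frac{\rho_\pi(s)^2}{\mu(s,\pi(s))}=\frac{\rho_\pi(s)}{b(s,\pi(s))},
$$

and $-C_2(\pi)$ is the discounted return for the reward $-1/b$. ∎

**Proof of Proposition 3.2.** The expected sum of $c$ is $\|v(\pi)\|_1$. Its minimizer $\hat\pi$ satisfies, for every $\pi$,

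$$
\|v(\hat\pi)\|_p\le\|v(\hat\pi)\|_1\le\|v(\pi)\|_1\le N^{1-1/p}\|v(\pi)\|_p.
$$

This gives ratio $N$ for both objectives.

For the converse, take $m$ equally likely initial states, each with two equally logged items. One item leads to a private state with $M$ items. The other leads to a common state with $mM$ items. Logging on the second layer is uniform.

Then $N=2m+1$, and $\mu(s,i)$ is constant on each layer. Every policy is therefore optimal for the given reward. Always choosing the private state gives $C_\infty=2M$ and $C_2=2+2\gamma M$. Always choosing the common state gives $2mM$ and $2+2\gamma mM$. Both ratios tend to $m$ as $M\to\infty$. ∎

**Proof of Lemma 3.3.** Let $x_h$ be the probability of the path $h$ under $\pi$. For $s'$ in a later layer than $s$, let $P^\pi(s\to s')$ be the probability of reaching $s'$ from $s$. Define, backward over the layers,

$$
\kappa(s)=\Big\|\Big(c(s,\pi(s)),\ \big(P^\pi(s\to s')\kappa(s')\big)_{s'}\Big)\Big\|_p,
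$$

and set $z_h=x_h\kappa(s)$ when $h$ ends at $s$.

Equation (3) holds. If $x_h>0$, the last item of $h$ is $\pi(s)$, and the Markov property gives $Z^h_{s'}=x_hP^\pi(s\to s')\kappa(s')$. So (4) holds with equality. If $x_h=0$, both sides of (4) vanish. Also $Z_s=\rho_\pi(s)\kappa(s)$.

Unrolling the recursion shows that $\|Z\|_p$ is the $\ell_p$ norm of the numbers

$$
\Pr\nolimits_\pi[\text{visit all of }s^1,\dots,s^j]\cdot c(s^j,\pi(s^j)),
$$

indexed by nonempty sequences of states in strictly increasing layers. Each number is at most $v(\pi)_{s^j}$, which settles $p=\infty$.

For $p=2$, fix the last state $s$ and the set of earlier layers used by the sequence. The corresponding events partition the event of visiting $s$, so their squared probabilities sum to at most $\rho_\pi(s)^2$. There are at most $2^{T-1}$ sets of earlier layers. ∎

**Proof of Lemma 3.4.** Conditions (3) and (4) are homogeneous and pass to tails. The tail of $(s,i)$ is thus a certificate, with load $\ell(s)P(\cdot\mid s,i)$ and profile $W_{s,i}=Z^{(s,i)}/a_{s,i}$. A sum of certificates is a certificate by the triangle inequality. This proves the first claim and shows that $Z'=\sum_sW_{s,i_s}$.

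Let $Z_{>t}$ be the restriction of $Z$ to the later layers. The definitions give

$$
\big\|(\ell(s)c(s,i),W_{s,i})\big\|_p\le u_{s,i},\qquad
\sum_i a_{s,i}u_{s,i}\le Z_s,\qquad
\sum_{s,i}a_{s,i}W_{s,i}\le Z_{>t}, \tag{7}
$$

the last inequality coordinatewise.

By the middle inequality, the right-hand sides of (6) sum to at least $(5-1)/4=1$. Normalization can therefore only decrease them. It follows that $q_{s,i}\le\frac54a_{s,i}$, and that $u_{s,i}\le5Z_s$ whenever $q_{s,i}>0$. Since $r(5-r)_+/4\le25/16$ for $r\ge0$, we also have

$$
\sum_iq_{s,i}u_{s,i}^2\le\frac{25}{16}Z_s\sum_ia_{s,i}u_{s,i}\le\frac{25}{16}Z_s^2. \tag{8}
$$

Draw the items independently from (6). By (7), $0\le\mathbb EZ'\le\frac54Z_{>t}$ coordinatewise.

*Case $p=2$.* Independence, (7) and (8) give

$$
\begin{aligned}
\mathbb E\|(y,Z')\|_2^2
&\le\|\mathbb EZ'\|_2^2+\sum_s\mathbb E\big[y_s^2+\|W_{s,i_s}\|_2^2\big]\\
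&\le\frac{25}{16}\|Z_{>t}\|_2^2+\frac{25}{16}\sum_{s\in\mathcal S_t}Z_s^2
=\frac{25}{16}\|Z\|_2^2 .
\end{aligned}
$$

For a rational certificate, all conditional expectations of $\|(y,Z')\|_2^2$ are explicit rational numbers, because $c^2$ is rational. We fix the items one at a time without increasing the conditional expectation.

*Case $p=\infty$.* Let $\zeta=\|Z\|_\infty$. We may assume $\zeta>0$, since otherwise $y$ and $Z'$ vanish. By (7), $y_s\le5\zeta$, and the variables $\xi_{s,s'}=W_{s,i_s}(s')/(5\zeta)$ lie in $[0,1]$. Moreover $\sum_s\mathbb E\xi_{s,s'}\le1/4$ for every $s'$.

As in the definition of $\Lambda$, take $N\ge16$. Put $J=\lceil\ln N\rceil$ and

$$
\Psi=\sum_{s'}\prod_s\big(1+(J-1)\xi_{s,s'}\big).
$$

Then $\mathbb E\Psi\le Ne^{(J-1)/4}\le N^{5/4}$. Conditional expectations, again explicit and rational, yield items in the support of (6) with $\Psi\le N^{5/4}$.

Convexity gives $J^\xi\le1+(J-1)\xi$ on $[0,1]$. Hence $\sum_s\xi_{s,s'}\le\frac54\Lambda$ for every $s'$, and $\|Z'\|_\infty\le\frac{25}4\Lambda\zeta$. As $\Lambda\ge1$, both this bound and $5\zeta$ are at most $7\Lambda\zeta$. ∎

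**Proof of Theorem 3.5.** By induction, the load of the certificate at layer $t$ equals $\rho_{\hat\pi}$ on $\mathcal S_t$. Consider the vector formed by the entries of $v(\hat\pi)$ on earlier layers, followed by the current profile. By Lemma 3.4, each of the $T-1$ rounds multiplies its squared $\ell_2$ norm by at most $25/16$, or its $\ell_\infty$ norm by at most $7\Lambda$. The last step loses nothing, since

$$
\ell(s)\min_ic(s,i)\le\sum_ix_{(s,i)}c(s,i)\le Z_s .
$$

Lemma 3.3 now gives both ratios.

There are $L^{O(T)}$ paths. For $p=\infty$, solve the linear program exactly. For $p=2$, taking equality in (4) makes $\|Z\|_2$ a convex function of $x$ on a bounded rational polytope. This function can be evaluated to any precision. It is at least $N^{-1/2}$, because $Z_s\ge\rho_1(s)$ on the first layer.

The ellipsoid method [10] therefore finds a feasible rational $x$ within any fixed relative error. Computing $z$ from long paths to short ones, rounding upward, gives a rational certificate whose squared objective is within $1+\varepsilon$ of optimal. Each later round increases bit lengths by at most a factor polynomial in $L$. The total time is $L^{O(T)}$. ∎

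### B Proof of Theorem 4.1

A Label Cover instance consists of a bipartite multigraph $(U,V,E)$ and maps $\phi_e:\Sigma\to\Sigma'$. An edge is satisfied if its map sends the label of its left end to the label of its right end. The value is the largest fraction of edges that a labeling satisfies. Let $n$ be the size of the instance, including both alphabets. Logarithms written $\log$ have base two.

We use the following theorem of Dinur and Steurer [7, Corollary 1.4]: *for every constant $C>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n)^{-C}$.*

Their definition permits weighted edges and partial maps. To remove both, replace an edge of normalized weight $w$ by $n\lceil n^2w\rceil$ copies, and send forbidden labels to a new symbol private to each copy. This preserves value $1$, adds $O(1/n)$ to the value otherwise, and increases the size polynomially. Starting from $C=4$, we may therefore use our formulation with soundness $(\log n)^{-3}$.

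Take $n$ large, and let $k$ be the largest power of two not exceeding $\log n/\log\log n$. Then $k^{2k}\le n^2$, and the soundness is at most $k^{-3}$.

**Lemma B.1.** *In polynomial time one can construct a set $Y$ and functions $g_{u,a}:Y\to\mathbb Z_{\ge0}$, for $u\in U$ and $a\in\Sigma$, with the following properties. The average $m_u$ of $g_{u,a}$ does not depend on $a$, and $\sum_um_u=1$. For $\sigma:U\to\Sigma$, write $g_\sigma=\sum_ug_{u,\sigma(u)}$.*

- *If the value is $1$, then $g_\sigma\equiv1$ for some $\sigma$.*
- *If the value is at most $k^{-3}$, then every $\sigma$ has $\operatorname{avg}g_\sigma^2\ge2-2/k$ and $\max g_\sigma\ge k$.*

*Proof.* Let $Q$ be a power of two with $n\le Q<2n$. We draw a tuple of edges and, independently, a coloring.

*The edges.* For each $v\in V$ of positive degree, fix a map from $\mathbb F_Q$ to the edges at $v$ whose fibers have size at most $2Q/\deg v$. Draw a uniform edge and let $v$ be its right end. Evaluate a uniform affine function on $\mathbb F_Q$ at $k$ fixed distinct points, and map the results to edges $e_1,\dots,e_k$ at $v$. Given $v$, these edges are pairwise independent, and each takes any given value with probability at most $2/\deg v$. Let $u_j$ be the left end of $e_j$.

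*The coloring.* Embed $\Sigma'$ in $\mathbb F_Q$. Let $\psi:\Sigma'\to\mathbb F_{k^2}$ be a uniform affine function followed by a fixed map with equal fibers. Distinct symbols collide under $\psi$ with probability $k^{-2}$. Let $G$ be a uniform polynomial of degree below $k$ over $\mathbb F_{k^2}$. Fix $\tau:\mathbb F_{k^2}\to[k]$ with equal fibers, and put $\chi=\tau\circ G\circ\psi$. Then:

(a) Each $\chi(b)$ is uniform on $[k]$.

(b) For $b\ne b'$ and any $j,j'$, $\Pr[\chi(b)=j,\ \chi(b')=j']\ge(1-k^{-2})k^{-2}$.

(c) For distinct $b_1,\dots,b_k$, some outcome has $\chi(b_j)=j$ for all $j$.

For (c), some $\psi$ is injective on the $b_j$ because $\binom k2k^{-2}<1$, and interpolation then supplies $G$.

Let $Y$ be the set of all random seeds, so $|Y|=|E|Q^4k^{2k}=n^{O(1)}$. Define

$$
g_{u,a}(y)=\#\{j:\ u_j=u,\ \chi(\phi_{e_j}(a))=j\}.
$$

By (a), $m_u=\frac1k\sum_j\Pr[u_j=u]$, as required. With $b_j=\phi_{e_j}(\sigma(u_j))$, we have $g_\sigma=\#\{j:\chi(b_j)=j\}$. If $\sigma$ comes from a satisfying labeling, all $b_j$ coincide, so $g_\sigma\equiv1$.

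Now suppose that the value is at most $k^{-3}$. Let $\theta_v$ be the largest fraction of edges at $v$ that project $\sigma$ to one symbol. Labeling each $v$ with that symbol shows that $\mathbb E\theta_v\le k^{-3}$. For $j\ne j'$, pairwise independence gives $\Pr[b_j=b_{j'}]\le2\mathbb E\theta_v\le2k^{-3}$. By (a) and (b),

$$
\operatorname{avg}g_\sigma^2\ge1+k(k-1)(1-2k^{-3})(1-k^{-2})k^{-2}\ge2-2/k.
$$

Finally, $\binom k2\cdot2k^{-3}<1$, so some tuple has all $b_j$ distinct. By (c), $g_\sigma$ takes the value $k$. ∎

*The model.* Discard vertices with $m_u=0$. Let $\mathcal S_t=Y^{t-1}\times U$ for $t<T$, and let $\mathcal S_T=Y^{T-1}$. The initial word is empty, and the initial vertex has distribution $(m_u)$.

At $(w,u)$ the items are the labels $a\in\Sigma$, logged uniformly. Item $a$ appends a letter $y$ to $w$ with probability $g_{u,a}(y)/(m_u|Y|)$. Unless the next layer is the last, a new vertex is drawn independently from $(m_u)$. Delete all unreachable states.

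A policy assigns a labeling $\sigma_w$ to each remaining word of length below $T-1$. Let $R(w)$ be $|Y|^{|w|}$ times the probability of producing $w$, with $R=0$ on deleted words. Then

$$
R(\text{empty word})=1,\qquad R(wy)=R(w)\,g_{\sigma_w}(y).
$$

In the satisfiable case, some policy has $R\equiv1$. In the other case, induction with Lemma B.1 shows that every policy has

$$
\operatorname*{avg}_{w\in Y^{T-1}}R(w)^2\ge(2-2/k)^{T-1},
\qquad
\max_{w\in Y^{T-1}}R(w)\ge k^{T-1}. \tag{9}
$$

*The last layer.* We choose its items so that it dominates both objectives. Every positive probability used so far is at least $n^{-O(1)}$. Hence all logged probabilities of earlier pairs and of last-layer states are at least some $\nu=n^{-O(T)}$. Put

$$
M=\big\lceil n\gamma^{1-T}|Y|^{T-1}/\nu\big\rceil,\qquad B=M/|Y|^{T-1}.
$$

Give each last-layer state $w$ exactly $\lceil M\mu(w)\rceil$ uniformly logged items. Then

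$$
M\le1/\mu(w,i)\le M+1/\nu\le(1+1/n)M.
$$

Each earlier layer contributes at most $1/\nu\le\gamma^{T-1}B/n$ to $C_2$, and has all its frequency ratios bounded by the same number.

In the satisfiable case, some policy therefore has

$$
C_2\le(1+T/n)\gamma^{T-1}B,\qquad C_\infty\le(1+1/n)B.
$$

In the other case, (9) shows that every policy has

$$
C_2\ge(2-2/k)^{T-1}\gamma^{T-1}B,\qquad C_\infty\ge k^{T-1}B.
$$

For fixed $T$ and $\gamma$ the construction is polynomial. The gap for $C_2$ tends to $2^{T-1}$. Since $N\le n^{O(T)}$, we have $\Lambda(N)=O(Tk)$ with an absolute constant, which gives the gap for $C_\infty$. ∎

### C Proof of Theorem 4.2

We use the following consequence of the PCP theorem [1, 11]: *given a graph and an integer $K$, it is NP-hard to distinguish whether its independence number is at least $K$ or at most $K/4$.*

Let the graph have $n$ vertices and edge set $E$. By adding a vertex adjacent to all others, we may assume that none is isolated. For a constant integer $d\ge2$, put

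$$
M=n^d,\qquad\beta=1/M,\qquad\lambda=n\beta/K\le1/2,\qquad R=\lceil4M\log M\rceil.
$$

*The model.* There are rounds $r=0,\dots,R-1$, each with three layers of fresh states.

1. A *hub* has one item. It leads to a uniformly chosen *edge state* with probability $1-\lambda$, and otherwise to a *relay*.
2. An edge state has two equally logged items, leading to the *vertex states* of its endpoints. The relay has one item, leading to a uniformly chosen vertex state.
3. A vertex state has a *stay* item, logged with probability $1-\beta$, that leads to the next hub. It also has $M$ *exit* items, each logged with probability $M^{-2}$. These lead to a common chain of single-item states that runs to the horizon.

The process starts at hub $0$, and hub $R$ has one item and lies in the last layer. Thus $T=3R+1$ and $N=O(n^2M\log M)$. The logged probability of hub $r$ is $b_r=(1-\beta)^r$. Call $\rho_\pi(s)/\mu(s,\pi(s))$ the *ratio at $s$*.

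*Large independent set.* Let $I$ be independent of size $K$. Point every edge state to an endpoint outside $I$, and exit exactly at the vertices of $I$. Each round loses a fraction $\lambda K/n=\beta$ of its traffic. The ratio is therefore $1$ at hubs, relays and chain states, and $2$ at edge states.

A vertex outside $I$ receives at most twice its logged traffic, so its ratio is at most $2/(1-\beta)\le4$. A vertex $v\in I$ in round $r$ has

$$
\rho_\pi(v)=\frac{b_r}{MK},\qquad \mu(v)\ge\frac{b_r(1-\lambda)}{2|E|}\ge\frac{b_r}{2n^2},
$$

so its ratio is at most $2n^2M$. The total probability of exiting is at most one. Hence

$$
C_\infty\le2n^2M,\qquad C_2\le4T+2n^2M,
$$

and both are $O(n^2M\log M)$.

*No large independent set.* Fix any policy, and let $m_r$ be its probability of reaching hub $r$. Call a vertex *crowded* in a round if an edge state of that round points to it. The uncrowded vertices are independent, so there are at most $K/4$ of them.

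In any round without an exit at a crowded vertex,

$$
m_{r+1}\ge m_r\Big(1-\frac{\lambda K}{4n}\Big)=m_r(1-\beta/4).
$$

Thus, if no such exit occurs before round $r$,

$$
\frac{m_r^2}{b_r}\ge\Big(\frac{1-\beta/2}{1-\beta}\Big)^r\ge(1+\beta/2)^r. \tag{10}
$$

If it never occurs, the last hub has $\rho_\pi^2/\mu\ge2^{\beta R/2}\ge M^2$.

Otherwise, let it first occur in round $r$ at vertex $v$. Then $\rho_\pi(v)\ge m_r(1-\lambda)/|E|\ge m_r/n^2$, while $\mu(v,\pi(v))\le b_r/M^2$. By (10), this state has $\rho_\pi^2/\mu\ge M^2/n^4$.

In either case $C_2\ge M^2/n^4$. Since $\rho_\pi\le1$, the same bound holds for $C_\infty$.

The gap is $\Omega(M/(n^6\log M))$, while $N=O(n^2M\log M)$. For a sufficiently large constant $d$ and all large $n$, the gap exceeds $N^{1-\varepsilon}$. ∎

### D Proofs for Section 5

**Proof of Corollary 5.1.** For $s\in\mathcal S_t$, let $\Delta(s,i)=\gamma^{t-1}(V^*(s)-Q^*(s,i))\ge0$, where $V^*$ and $Q^*$ are the optimal value functions. Telescoping shows that the regret of $\pi$ is $\sum_s\rho_\pi(s)\Delta(s,\pi(s))$.

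Add the linear constraint $\sum_hx_h\Delta(h)\le B$ to (5), where $\Delta(h)$ refers to the last pair of $h$. The certificate of Lemma 3.3 satisfies it for every policy with regret at most $B$. Solve the program to within a factor $2$ in the squared objective, and round all $T$ layers by independent draws from (6). Tails at the last layer are empty.

Since $q_{s,i}\le\frac54a_{s,i}$, each round multiplies the sum of the regret already incurred and $\sum_hx_h\Delta(h)$ by at most $5/4$ in expectation. Lemmas 3.3 and 3.4 give the coverage factor $2\cdot2^{T-1}(25/16)^T=(25/8)^T$. ∎

**Proof of Corollary 5.2.** Scale the costs by a common factor so that $\sum_kd_k(s,i)\le1$. Add $m+1$ chains of single-item states, numbered $0,\dots,m$, running from layer $2$ to a new layer $T+1$. From a pair $(s,i)$ in layer $t$:

- follow the original transition with probability $1/2$ if $t<T$;
- enter chain $k\ge1$ with probability $2^{t-1-T}d_k(s,i)$;
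- enter chain $0$ with the remaining probability.

An original state in layer $t$ is now visited with probability $2^{1-t}\rho_\pi(s)$. The end of chain $k$ is therefore visited with probability $2^{-T}\sum_s\rho_\pi(s)d_k(s,\pi(s))$. Put weight $1$ on the ends of chains $1,\dots,m$ and weight $0$ elsewhere. Theorem 3.5 gives ratio $\big(7\Lambda(N+(m+1)T)\big)^T$.

For the lower bound, take the model of Appendix B with $T+1$ layers. Replace each last-layer state $w$ by a cost $d_w(s,i)=P(w\mid s,i)$ on layer $T$. The objective becomes $|Y|^{-T}\max_wR(w)$. By (9) the gap is at least $k^T$, and $N+m\le n^{O(T)}$. ∎
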